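\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\artanh}{artanh}

\title{Two Sources and a Discriminative Model:\\ Learning Latent Subsets in Polynomial Time without Ground Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak supervision sources are seldom equally accurate on all of the data.
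Socratic learning models this by letting their accuracies depend on a few of $P$ features, which it seeks with the help of a discriminative model.
No efficient method was known to learn this model without labels: the likelihood is nonconvex, and the features can have any distribution.
We give one.
Suppose the sources are conditionally independent and two of them are better than random.
Then one more informative source, or a linear discriminative model in its place, suffices to learn the feature-dependent accuracies from $N$ unlabeled objects with squared error $O(\sqrt{\log(PN)/N})$.
In high dimension this rate is optimal even with ground truth.
The algorithm takes $P^2\poly(N)$ time and needs neither an initialization nor the link functions.
In particular, two such sources suffice to learn a margin halfspace to arbitrarily small error.
We show that the exponent $2$ is optimal for statistical query algorithms, and that the original linear difference model can miss the subsets entirely.
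We also show that every smoothly identifiable generative model can be augmented with latent subsets and learned in polynomial time.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When hand labels are scarce, training sets can be assembled from the votes of heuristics, knowledge bases and crowd workers.
A generative model estimates how accurate these sources are from their agreements, and turns the votes into labels for a discriminative model \cite{dawid,ratner}.
Varma et al.\ \cite{varma} observed that one accuracy per source is too coarse, because real data contain \emph{latent subsets} on which a source behaves differently.
Their method, Socratic learning, makes the log-odds of a correct vote a linear function of $K$ out of $P$ features.
It chooses the features by running the LASSO on the disagreement between the generative and discriminative models.

Their theorem shows that, under incoherence, $O(\log P)$ objects suffice to find the features that linearly predict this disagreement.
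It does not say that these are the features that govern the accuracies, or that the final classifier is correct.
The question behind the method therefore remains: \emph{can latent subsets be learned without labels as efficiently as with them?}
The standard tools fall short in different ways.
Trying every set of features takes time $P^K$.
Approximating the link by a polynomial puts the size of the weights and the target precision in the exponent of $P$.
Tensor methods for logistic mixtures need a Gaussian or known feature density, which word counts and network activations do not have.

We answer the question affirmatively by changing the dialog between the two models.
The generative model \emph{forecasts} how the sources will agree on each object, and the difference model checks the forecast errors against \emph{products of two features}.
An explicit polynomial inequality shows that any forecast that passes these checks is close to the truth.
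The inequality holds object by object, so the distribution of the features plays no role.

An example shows what the discriminative model contributes.
Suppose two heuristics agree on $74\%$ of the images that contain sky.
They could be correct on $90\%$ and $80\%$ of these images, or on $80\%$ and $90\%$.
If a classifier can point to sky images among which one class dominates, the ratio of the two mean votes there settles the matter.
But the classifier must be learned from the same votes, and nobody has said that sky is the relevant subset.
Our result shows that this circular problem can be solved from scratch.

\textbf{Summary of Contributions}
Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:difference}, learns feature-dependent accuracies without labels, under any feature distribution, with sample size logarithmic and time nearly quadratic in $P$.
Section~\ref{sec:incorporating} deduces that the end model approaches fully supervised performance, and that the features defining the subsets can be recovered without incoherence.
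Section~\ref{sec:other} treats general identifiable generative models.
Section~\ref{sec:lower} shows that pairs of features are necessary, and that with a single source no fixed order of interaction suffices.

\section{Background}
\label{sec:bg}
Each object has features $X\in[-1,1]^P$, of which the first is the constant $1$, and an unobserved label $Y\in\{-1,1\}$.
The vector $X$ contains the features of both the difference model and the discriminative model, and its distribution is arbitrary.
We see the features and the votes $\Lambda$ of $N$ independent objects.

\paragraph{Generative Model}
In the augmented model of \cite{varma}, the votes have conditional law
\begin{equation}
\label{eq:socratic}
\pi(\Lambda\mid X,Y)\propto\exp\Big(Y\sum_j\Lambda_j\,w_j^TX\Big),
\end{equation}
where $w_j$ is supported on the constant feature and the $K$ features that define the subsets.
We restrict attention to objects on which the sources under consideration do not abstain, and all guarantees refer to these objects.
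In \eqref{eq:socratic} this restriction changes only the distribution of $X$.
The votes $\Lambda_j\in\{-1,1\}$ are then independent given $(X,Y)$, with
\begin{equation}
\label{eq:model}
\E[\Lambda_j\mid X,Y]=a_j(X)\,Y,\qquad a_j(X)=\sigma_j(w_j^TX),
\end{equation}
and $\sigma_j=\tanh$.
We call $a_j$ the \emph{accuracy}; the vote is correct with probability $(1+a_j)/2$.

We assume conditional independence and \eqref{eq:model}, but allow other links.
For known $B\ge1$ and $0<\gamma\le1/2$, we require the following.
\begin{itemize}
\item[(A1)] $\|w_j\|_1\le B$ for each $j$.
\item[(A2)] Each unknown link $\sigma_j:\R\to[-1,1]$ is odd and nondecreasing, is concave with $\sigma_j(u)\le u$ on $[0,\infty)$, and has $\sigma_j(B)\ge\gamma$.
\item[(A3)] The first two sources are better than random: $a_1(X),a_2(X)\ge\gamma$ almost surely.
\end{itemize}
Logistic, probit and clipped linear links are covered.
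With $K$ relevant features and bounded weights we have $B=O(K)$, while there can be $2^K$ subsets.
In the \emph{three-source setting} there is a third source, which may be useless or worse than random on some subsets.
The label may then depend on $X$ in any way.

\paragraph{Discriminative Model}
In the \emph{two-source setting} there is no third source.
Instead the label follows a linear discriminative model,
\[
\E[Y\mid X]=a_3(X)=\sigma_3(w_3^TX),
\]
subject to (A1) and (A2).
This includes logistic regression.
With the clipped linear link, it includes noiseless labels $Y=\sign(w_3^TX)$ with margin $|w_3^TX|\ge1$.
We put $\Lambda_3\equiv1$.
In both settings, the agreements $\Phi(\Lambda)=(\Lambda_1\Lambda_2,\Lambda_1\Lambda_3,\Lambda_2\Lambda_3)$ then satisfy
\begin{equation}
\label{eq:moments}
\E[\Phi(\Lambda)\mid X]=\mu(a(X)),\qquad \mu(a)=(a_1a_2,\ a_1a_3,\ a_2a_3).
\end{equation}
We measure the error of an estimate $\hat a$ by
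\[
\err(\hat a,a)=(\hat a_3-a_3)^2+a_3^2\big[(\hat a_1-a_1)^2+(\hat a_2-a_2)^2\big].
\]
Some weight on the bracket is unavoidable, since only the product $a_1a_2$ is identified where $a_3=0$.

\section{Socratic Learning by Forecasting}
\label{sec:method}
We first give the dialog in a general form.
We then specify its difference model, state the main theorem, and draw consequences for training.

\subsection{Algorithm}
\label{sec:alg}
Let $\Phi(\Lambda)\in[-1,1]^n$ be a vector of vote statistics, and let $\cM\subseteq[-1,1]^n$ be a box containing its conditional means under the model.
A \emph{forecast} is a point $m$ of a grid $\cG\subset\cM$.
The grid has at most $\lceil\sqrt N\rceil^n$ points and comes within $N^{-1/2}$ of every point of $\cM$ in the maximum norm.
A \emph{decoder} $\psi$ turns forecasts into parameter estimates.

The difference model is a finite family $\cQ$ of \emph{questions} $q(x,m)\in\R^n$ with $\|q(x,m)\|_1\le1$, closed under negation.
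A question scores well when it correlates with the forecast error $\Phi(\Lambda)-m$.
In Algorithm~\ref{alg:main}, the difference model shifts weight to questions that have scored well.
The generative model replies with forecasts on which the weighted question cannot score.
This scheme comes from online multicalibration \cite{gupta,noarov}.
Our contribution is a small family of questions that forces it to find the latent parameters.

\begin{algorithm}[htb]
\caption{Socratic learning by forecasting}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input}: objects $(X^{(t)},\Lambda^{(t)})_{t\le N}$, grid $\cG\subset\cM$, questions $\cQ$, decoder $\psi$
\STATE Let $\omega_1$ be uniform on $\cQ$, and let $\eta=\sqrt{\log|\cQ|/(2N)}$
\FOR{$t=1,\dots,N$}
\STATE Form the weighted question $\bar q_t=\sum_q\omega_t(q)\,q$
\STATE For any $x$, let $\xi_t(x)$ be a distribution $\xi$ on $\cG$ minimizing $\max_{z\in\cM}\E_{m\sim\xi}\ip{\bar q_t(x,m)}{z-m}$
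\STATE Compute the scores $g_t(q)=\E_{m\sim\xi_t(X^{(t)})}\ip{q(X^{(t)},m)}{\Phi(\Lambda^{(t)})-m}$
\STATE Set $\omega_{t+1}(q)\propto\omega_t(q)\exp(\eta g_t(q))$
\ENDFOR
\STATE {\bfseries Output}: the function $x\mapsto\frac1N\sum_t\E_{m\sim\xi_t(x)}\psi(m)$
\end{algorithmic}
\end{algorithm}

Finding $\xi_t(x)$ is a linear program with one constraint per corner of $\cM$; ties are broken by a fixed rule.
For fixed $n$, running the algorithm or evaluating its output takes $|\cQ|\poly(N)$ arithmetic operations.

\subsection{Difference Model: Asking about Pairs of Features}
\label{sec:difference}
For the agreements \eqref{eq:moments}, take $\cM=[\gamma^2,1]\times[-1,1]^2$ and write $m=(m_{12},m_{13},m_{23})$.
Call $m$ \emph{regular} if $m_{23}\ne0$ and $\gamma/2\le m_{13}/m_{23}\le2/\gamma$.
A regular forecast equals $\mu(\alpha)$ for the implied accuracies
\[
\alpha_1=\sqrt{m_{12}m_{13}/m_{23}},\qquad \alpha_2=m_{12}/\alpha_1,\qquad \alpha_3=m_{13}/\alpha_1 .
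\]
The decoder clips $\alpha$ to $[\gamma,1]^2\times[-1,1]$.
On irregular forecasts it returns $(1,1,0)$.

The main questions vanish on irregular forecasts, and on regular ones they equal
\begin{equation}
\label{eq:questions}
\pm\,\gamma^2\,\alpha_l\prod_{h\notin J}\alpha_h\ \prod_{h\in J}\Big(x_{i_h}\,\mathbf 1\big[|\alpha_h|\le\theta_h\big]\Big)\ e_{jk}.
\end{equation}
Here $\{j,k,l\}=\{1,2,3\}$, the vector $e_{jk}$ selects the agreement of $j$ and $k$, and $J\subset\{1,2,3\}$ has at most two elements.
The $i_h$ range over all features, and $\theta_h$ ranges over the values of $|\alpha_h|$ on the grid.
In words, we ask whether a product of at most two features predicts the error in one agreement, within a subset defined by the implied accuracies.
Irregular forecasts are handled by $2P$ further questions $\pm x_i\,c(m)$, with $c(m)$ given in \eqref{eq:c}.

\paragraph{Theoretical Guarantees}
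The questions depend on neither the links nor the distribution of the features.

\begin{theorem}
\label{thm:main}
In either setting, assume (A1)--(A3).
With the questions above, Algorithm~\ref{alg:main} takes $P^2\poly(N)$ operations, and with probability at least $1-\delta$ its output $\hat a$ satisfies
\[
\E\,\err\big(\hat a(X),a(X)\big)\ \le\ \epsilon_N:=C\,\frac{B^4}{\gamma^{12}}\sqrt{\frac{\log(PN/\delta)}{N}},
\]
where $C$ is an absolute constant.
If \eqref{eq:moments} holds only up to $\E\|\E[\Phi\mid X]-\mu(a(X))\|_\infty\le\zeta$, the bound increases by $CB^4\gamma^{-12}\zeta$.
\end{theorem}

Thus error $\epsilon$ requires $\poly(B,1/\gamma,1/\epsilon)\log(P/\delta)$ unlabeled objects.
Given more sources, we apply the theorem to each triple $(1,2,j)$.
For $\log P\le N\le P$, the dependence on $N$ and $P$ is optimal even if all labels are revealed (Appendix~\ref{app:rate}).
We have not tried to optimize the powers of $B$ and $\gamma$, or the polynomial in $N$.

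We sketch the argument here and give the details in Appendix~\ref{app:main}.
With labels, one can learn an accuracy by checking residuals against single features, because $(\sigma(u)-\sigma(v))(u-v)\ge0$ prevents errors on different objects from canceling \cite{kalai,kakade}.
We need a substitute for this inequality that uses only \emph{products} of accuracies.
Fix an object and a regular forecast.
Let $r_j=a_j/\alpha_j$, and let $s_j$ be the ratio of $w_j^Tx$ to an index at which $\sigma_j$ equals $\alpha_j$.
The relative forecast errors are $r_jr_k-1$.
Define
\begin{equation}
\label{eq:T}
\begin{aligned}
T(r,s)={}&(s_1s_2+1-2s_3)\,(r_1r_2-1)\\
&+(s_1s_3+s_3-s_2-1)\,(r_1r_3-1)\\
&+(s_2s_3+s_3-s_1-1)\,(r_2r_3-1).
\end{aligned}
\end{equation}
The coefficients of the errors are quadratic in $x$.
After scaling, $T$ is therefore the expected score of a mixture of our questions, and the algorithm makes its average small.
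On the other hand, concavity of the links puts $|r_j|$ between $1$ and $|s_j|$.
We show that this makes $T$ nonnegative, and large enough to control the estimation error.

\subsection{Incorporating the Learned Accuracies into Training}
\label{sec:incorporating}
In the two-source setting, $\hat a_3$ is already a trained discriminative model, with $\E(\hat a_3(X)-\E[Y\mid X])^2\le\epsilon_N$.
In the three-source setting we can produce training labels for any end model.

\begin{corollary}
\label{cor:labels}
Suppose $\hat a$ satisfies the bound $\epsilon_N$ of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] In the two-source setting, if $Y=\sign(w_3^TX)$ and $|w_3^TX|\ge1$, then $\Pr[\sign\hat a_3(X)\ne Y]\le\epsilon_N$.
\item[(b)] In the three-source setting with $|a_3(X)|\ge\gamma$, round $\hat a_3$ to the nearest value of magnitude at least $\gamma$, and label a fresh object with
\[
Z=\frac12\Big(\frac{\Lambda_1}{\hat a_1}+\frac{\Lambda_2}{\hat a_2}+\frac{\Lambda_3}{\hat a_3}-\frac{\Lambda_1\Lambda_2\Lambda_3}{\hat a_1\hat a_2\hat a_3}\Big).
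\]
Then $|Z|\le\gamma^{-3}$, and for all predictors $h$ and all losses $\ell$ with values in $[0,1]$,
\[
\Big|\E\Big[\tfrac{1+Z}{2}\,\ell(h(X),1)+\tfrac{1-Z}{2}\,\ell(h(X),-1)\Big]-\E\,\ell(h(X),Y)\Big|\le\gamma^{-5}\epsilon_N .
\]
\end{itemize}
\end{corollary}

The cubic term in $Z$ cancels the first-order effect of errors in $\hat a$.
For fixed $B$ and $\gamma$, the bias is thus of order $N^{-1/2}$ up to logarithms, like the sampling error of a hand-labeled training set.

We can also name the features that define the subsets.
Let $\Sigma=\E[XX^T]$, and let $S$ contain the support of $w_j$.
Some condition must exclude duplicates of relevant features, and we use
\begin{equation}
\label{eq:re}
v^T\Sigma v\ge\rho\|v\|_\infty^2\qquad\text{whenever }\|v_{\bar S}\|_1\le\|v_S\|_1 .
\end{equation}
The population forms of the incoherence and dependence conditions of \cite{varma} imply \eqref{eq:re}; see Appendix~\ref{app:cor}.

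\begin{corollary}
\label{cor:support}
In either setting, assume (A1)--(A3), $|a_3(X)|\ge\gamma$ and \eqref{eq:re}.
Suppose that $\sigma_j=\tanh$, that $|w_j^TX|\le L\le B$, and that the nonzero entries of $w_j$ have magnitude at least $w_{\min}$.
Given these parameters, the support of $w_j$ can be recovered with probability $1-\delta$, in polynomial time, from $\poly(B,e^L,1/\gamma,1/\rho,1/w_{\min})\log(P/\delta)$ unlabeled objects.
\end{corollary}

\subsection{Augmenting Other Generative Models}
\label{sec:other}
Varma et al.\ suggest that latent subsets can be added to any generative model.
Consider a model with parameter $u$ in a compact set $\Theta\subset\R^d$, under which vote statistics $\Phi\in[-1,1]^n$ have mean $\chi(u)$.
Call it \emph{smoothly identifiable} if $\chi$ is continuously differentiable on $\R^d$, is injective on $\Theta$, and has an injective derivative at each point of $\Theta$.
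We assume that an $\epsilon$-net of $\Theta$ can be listed, and $\chi$ evaluated on it, in time $\poly(1/\epsilon)$.
These conditions concern only the model \emph{without} subsets.

\begin{theorem}
\label{thm:general}
For every smoothly identifiable model there are constants $C$ and $D$ with the following property.
Suppose $\E[\Phi\mid X]=\chi(WX)$, where $WX\in\Theta$ almost surely and each row of $W$ has $\ell_1$ norm at most $B$.
With suitable questions, Algorithm~\ref{alg:main} takes $P^D\poly(N)$ operations, and with probability at least $1-\delta$ its output $\hat u$ satisfies
\[
\E\|\hat u(X)-WX\|_2^2\le CB^D\sqrt{\log(P/\delta)/N}.
\]
\end{theorem}

For example, take \eqref{eq:socratic} with a fixed number $M$ of sources, and let $\Phi$ list their pairwise agreements.
Let $\Theta$ consist of those $u\in[-L,L]^M$ that have three coordinates of magnitude at least $\gamma$ and satisfy $\sum_j\tanh u_j\ge\gamma$.
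Such a triple determines all accuracies smoothly up to a common sign, and the sum fixes the sign.
Theorem~\ref{thm:general} therefore applies even if \emph{every} source is worse than random on some subset.
The price is that $D$ depends on $M$, $L$ and $\gamma$.
It does not depend on $K$ or on the target error.

\section{Lower Bounds}
\label{sec:lower}
We now ask whether a simpler difference model, or fewer sources, would do.
A \emph{statistical query} algorithm with tolerance $\tau$ accesses the data by submitting functions $g(X,\Lambda)\in[-1,1]$ and receiving their means to within $\tau$ \cite{kearns}.

\begin{theorem}
\label{thm:lower}
The following hold for binary features and for sources that have link $\tanh$ and are all better than random.
\begin{itemize}
\item[(a)] In each setting, there is an instance with nonconstant accuracies in which every single feature is independent of the vector of votes.
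In the two-source instance, the label is a nonconstant noiseless halfspace.
\item[(b)] In each setting, there are constants $B,\gamma,\epsilon_0,c>0$ such that the following holds for large $P$.
A statistical query algorithm with tolerance $\tau$ that achieves $\E\,\err\le\epsilon_0$ with probability $1/2$ on every instance must make at least $c\tau^2P^2$ queries.
\item[(c)] For every $D$, there is an instance with one source and a nonconstant noiseless halfspace label in which any $D$ features are jointly independent of the vote.
\end{itemize}
\end{theorem}

Part (a) defeats the original pipeline even with unlimited data.
Run it on the two-source instance, with logistic regression and the LASSO both fitting an intercept.
The generative label is a function of the votes, so it is uncorrelated with every feature, and logistic regression returns a constant.
The disagreement is then also a function of the votes, and the LASSO selects nothing.
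This is consistent with the theorem of \cite{varma}, which assumes that the relevant features predict the disagreement.

Part (b) matches Theorem~\ref{thm:main}.
For constant $B$, $\gamma$ and $\epsilon_0$, Algorithm~\ref{alg:main} can be run with $P^2\poly(\log P)$ queries of constant tolerance (see the remark after Lemma~\ref{lem:dialog}).
Part (c) shows that the second source is essential to methods that correlate the votes with polynomials of fixed degree.
It is not a lower bound against all algorithms.

\section{Related Work}
\label{sec:related}
Estimating constant source accuracies without labels goes back to Dawid and Skene \cite{dawid}.
Spectral and triplet methods do so with guarantees \cite{zhang,bonald,fu}, and our decoder is the triplet formula.
Hui and Walter \cite{hui} showed that two tests with constant error rates are identifiable from two given populations of different prevalence.
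Our use of the discriminative model descends from this idea, but here the rates vary and the populations must be found.
Feature-dependent accuracies have been fitted by EM \cite{yan} and by neural networks \cite{cachay}, without global guarantees.
Chen et al.\ \cite{chen} fit separate accuracies on the cells of an embedding space, with bounds that depend on the diameters of the cells.

Among discriminative latent-variable models, moment methods handle mixtures of linear regressions \cite{chaganty}.
For nonlinear links they rely on Gaussian features or a known score function \cite{sun,sedghi}.
Polynomial approximation is distribution-free \cite{shalev,goel}, but its degree grows with the norm of the weights and with the precision.
To our knowledge, Theorem~\ref{thm:main} is the first distribution-free polynomial-time guarantee for \eqref{eq:socratic} with $K$ unbounded.

A single source whose accuracy varies arbitrarily above $\gamma$ produces Massart noise.
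Halfspaces can then be learned efficiently up to the worst-case noise rate \cite{dgt}, and there is strong evidence that substantially smaller error is intractable \cite{nasser,dkmr}.
Corollary~\ref{cor:labels}(a) has no such floor.
It uses both the second source and the form \eqref{eq:model} of the accuracies.

Our proof builds on the Isotron, GLMtron and Sparsitron \cite{kalai,kakade,klivans}, which learn monotone index models from labeled data under any distribution.
Closest in technique are Gopalan et al.\ \cite{gopalan} and Gollakota et al.\ \cite{gollakota}, who obtain supervised guarantees for such models from calibrated multiaccuracy.
Lemma~\ref{lem:dialog} is a standard argument from defensive forecasting and multicalibration \cite{vovk,hebert,gupta,noarov}.
The new ingredient is the inequality for \eqref{eq:T}, which replaces monotonicity when the label is hidden.
The label $Z$ combines unbiased loss correction \cite{natarajan} with Neyman orthogonality \cite{chernozhukov}.
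The lower bounds use the symmetrization of Minsky and Papert \cite{minsky} and the Fourier method of Blum et al.\ \cite{blum}.
Part (c) parallels the argument of \cite{minsky} that an intersection of two majorities has unbounded threshold degree.

\section{Conclusion}
\label{sec:conc}
Latent subsets can be learned without ground truth, in polynomial time and at the supervised rate in $N$ and $P$.
Two sources that are better than random suffice, together with a third source or a linear discriminative model.
The difference model must look at pairs of features, and it need look no further.
Our results are theoretical, and the stated constants are too large to predict practical performance.
It remains open whether an efficient method of another kind can learn from one source.

\appendix
\section{Proof of Main Theorem}
\label{app:main}

\begin{lemma}
\label{lem:ineq}
Let $0<\kappa\le1$, and let $r,s\in\R^3$ with $s_1,s_2\ge\kappa$.
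Suppose that, for each $j$, the numbers $r_j$ and $s_j$ have the same sign and $|r_j|$ lies in the closed interval between $1$ and $|s_j|$.
Then the polynomial \eqref{eq:T} satisfies
\begin{align}
T(r,s)&\ge\tfrac\kappa2\,(r_3-1)^2, \label{eq:T1}\\
T(r,s)&\ge\tfrac\kappa2\textstyle\sum_{j=1}^3(r_j-1)^2\qquad\text{if }s_3\ge\sqrt\kappa. \label{eq:T2}
\end{align}
\end{lemma}

\begin{proof}
First let $s_3\ge0$.
We prove both bounds on the whole box in which each $r_j$ lies between $1$ and $s_j$.
Every point of the box is the mean of a random corner with independent coordinates.
Since $T$ is affine in each $r_j$ and both right-hand sides are convex, it suffices to check the corners.
With $\Delta_j=s_j-1$, expanding \eqref{eq:T} gives the following values.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
$r$ & $T(r,s)$\\
\midrule
$(1,1,1)$ & $0$\\
$(s_1,1,1)$ & $(s_2+s_3)\Delta_1^2$\\
$(1,1,s_3)$ & $(s_1+s_2+2)\Delta_3^2$\\
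$(s_1,s_2,1)$ & $(s_1s_2-1)^2+s_3(s_1-s_2)^2$\\
$(s_1,1,s_3)$ & $s_2(\Delta_1^2-\Delta_1\Delta_3+\Delta_3^2)+(s_1+1)\Delta_3^2+(s_1^2s_3^2+s_1+s_3-3s_1s_3)$\\
$(s_1,s_2,s_3)$ & $(s_1s_2-1)^2+s_3^2(s_1-s_2)^2+(2s_1s_2+s_1+s_2)\Delta_3^2$\\
\bottomrule
\end{tabular}
\end{center}
The other two corners follow by exchanging the indices $1$ and $2$.
In the fifth row, the last bracket is nonnegative by the inequality of arithmetic and geometric means, and the first bracket is at least $(\Delta_1^2+\Delta_3^2)/2$.
For the fourth and sixth rows, we use
\[
(s_1s_2-1)^2+(s_1-s_2)^2\ge\tfrac12(\Delta_1^2+\Delta_2^2).
\]
Indeed, if $\Delta_1\Delta_2\le0$, then $(s_1-s_2)^2\ge\Delta_1^2+\Delta_2^2$.
Otherwise $|s_1s_2-1|\ge\max(|\Delta_1|,|\Delta_2|)$.
Both bounds now follow row by row, noting for \eqref{eq:T2} that $s_3\ge\sqrt\kappa$ gives $\min(s_3,s_3^2)\ge\kappa$.

Now let $s_3<0$, so that $r_3<0$.
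Put $A=r_1(s_2+1)+r_2(s_1+1)$ and $A'=r_1(s_1+1)+r_2(s_2+1)$.
Both are at least $r_1+r_2\ge2\kappa$.
Let $T_0$ be the value of $T$ when $(r_3,s_3)$ is replaced by $(1,0)$.
By the first part, $T_0\ge0$.
From \eqref{eq:T},
\[
T=T_0+(1-r_3)A+s_3\big(r_3A'-2r_1r_2-s_1-s_2\big)\ \ge\ 2\kappa\big(1+|r_3|+|r_3s_3|\big).
\]
Since $|r_3|\le1+|s_3|$, we have $(1+|r_3|)^2\le3(1+|r_3|+|r_3s_3|)$.
This proves \eqref{eq:T1}.
\end{proof}

The next lemma reduces the analysis of Algorithm~\ref{alg:main} to an inequality about one object and one forecast.
The function $F$ in it may depend on the unknown parameters.

\begin{lemma}
\label{lem:dialog}
Let $|\cQ|\ge3$, and let $z(X)\in\cM$ satisfy $\E\|\E[\Phi\mid X]-z(X)\|_\infty\le\zeta$.
Let $\mathcal L(\cdot,x)$ be a convex loss for each $x$.
Suppose that some $F\in R\cdot\conv\cQ$ satisfies
\begin{equation}
\label{eq:cert}
\mathcal L(\psi(m),x)\le\ip{F(x,m)}{z(x)-m}+\beta
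\end{equation}
for almost all $x$ and all $m\in\cG$.
Then, with probability at least $1-\delta$, the output $\hat\psi$ of Algorithm~\ref{alg:main} satisfies
\[
\E\,\mathcal L(\hat\psi(X),X)\le R\Big(7\sqrt{\log(|\cQ|/\delta)/N}+2\zeta\Big)+\beta .
\]
\end{lemma}

\begin{proof}
For each $z\in\cM$, the nearest grid point $m$ has $\ip{\bar q_t(x,m)}{z-m}\le N^{-1/2}$.
The objective defining $\xi_t(x)$ is affine in each of $\xi$ and $z$, so the minimax theorem gives
\begin{equation}
\label{eq:minimax}
\E_{m\sim\xi_t(x)}\ip{\bar q_t(x,m)}{z(x)-m}\le N^{-1/2}.
\end{equation}
Write $F=R\sum_q\omega^*(q)q$ for a probability vector $\omega^*$, and set $h_t=\sum_q(\omega^*(q)-\omega_t(q))g_t(q)$.
The scores lie in $[-2,2]$, so $h_t\in[-4,4]$.
For scores in an interval of length $b$, exponential weights has regret at most $\log|\cQ|/\eta+\eta Nb^2/8$ \cite[Theorem 2.2]{cesa}.
Hence $\sum_th_t\le2\sqrt{2N\log|\cQ|}$.

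Let $\E_t$ denote expectation given the first $t-1$ objects.
By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
\[
\sum_t\E_th_t\le2\sqrt{2N\log|\cQ|}+\sqrt{32N\log(1/\delta)} .
\]
Let $e_t=\E_X\E_{m\sim\xi_t(X)}\mathcal L(\psi(m),X)$ for a fresh $X$.
The function $\xi_t$ depends only on the first $t-1$ objects.
Replacing $\E[\Phi\mid X]$ by $z(X)$ changes each expected score by at most $\zeta$.
Thus \eqref{eq:cert} and \eqref{eq:minimax} give
\[
\E_th_t\ge(e_t-\beta)/R-N^{-1/2}-2\zeta .
\]
By convexity, the loss of the output is at most $\frac1N\sum_te_t$.
The claim follows because $1+2\sqrt{2\log|\cQ|}\le4\sqrt{\log|\cQ|}$ and $4\sqrt{y}+\sqrt{32y'}\le7\sqrt{y+y'}$ for $y,y'\ge0$.
\end{proof}

\noindent\emph{Remark.}
Each score may be replaced by an estimate in $[-2,2]$ of its conditional mean, obtained from one statistical query of tolerance $\tau$.
The same proof applies without the Azuma--Hoeffding step, and the bound grows by at most $4R\tau$.
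This version makes $N|\cQ|$ queries.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify \eqref{eq:cert} with $z(x)=\mu(a(x))$, $\mathcal L(\cdot,x)=\err(\cdot,a(x))$ and $\beta=0$.
Write $u_j=w_j^Tx$, and abbreviate $\err(\psi(m),a(x))$ to $\err$.
Note that $\conv\cQ$ is symmetric and contains $0$.

\medskip\noindent\emph{Step 1: irregular forecasts.}
Set $c(m)=0$ for regular $m$.
For irregular $m$, let $c(m)$ be the positive multiple with $\ell_1$ norm $1$ of
\begin{equation}
\label{eq:c}
\begin{cases}
(0,\ 1,\ 0)&\text{if }m_{13}=m_{23}=0,\\
(0,\ |m_{23}|,\ |m_{13}|)&\text{if }m_{13}m_{23}\le0\text{ and they are not both zero},\\
(0,\ 1,\ -m_{13}/m_{23})&\text{if }0<m_{13}/m_{23}<\gamma/2,\\
(0,\ -m_{23}/m_{13},\ 1)&\text{if }0<m_{23}/m_{13}<\gamma/2.
\end{cases}
\end{equation}
In each case $\ip{c}{m}=0$.
Since $a_1,a_2\in[\gamma,1]$, we also have $c_{13}a_1+c_{23}a_2\ge\gamma/3$.
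Let $F^{\rm irr}=(9/\gamma)\,u_3\,c(m)$, which lies in $(9B/\gamma)\conv\cQ$ by (A1).
By (A2), $u_3a_3\ge a_3^2$.
For irregular $m$ we have $\psi(m)=(1,1,0)$, and therefore
\[
\ip{F^{\rm irr}}{\mu(a)-m}=(9/\gamma)\,u_3a_3\,(c_{13}a_1+c_{23}a_2)\ge3a_3^2\ge\err .
\]

\noindent\emph{Step 2: the ratios $r$ and $s$.}
Let $m$ be regular.
Then $\alpha_1^2,\alpha_2^2\le2/\gamma\le\gamma^{-2}$ and $\alpha_3^2=m_{13}m_{23}/m_{12}\le\gamma^{-2}$.
Also $|\alpha_j\alpha_k|\le1$ for $j\ne k$, and $(\alpha_1\alpha_2\alpha_3)^2=m_{12}m_{13}m_{23}\le1$.
So the questions \eqref{eq:questions} have norm at most $1$, as required.

Redefine $\sigma_j(u)=\sigma_j(B)u/B$ for $|u|>B$.
This does not change $a_j$.
The link is now continuous, nondecreasing and onto $\R$.
By (A2), the ratio $\sigma_j(u)/u$ is nonincreasing on $(0,\infty)$, with values in $[\gamma/B,1]$.
Let $v_j$ be the least positive solution of $\sigma_j(v)=|\alpha_j|$, and put
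\[
b_j=|\alpha_j|/v_j,\qquad r_j=a_j/\alpha_j,\qquad s_j=b_ju_j/\alpha_j .
\]
Then $b_j\in[\gamma/B,1]$ is a nonincreasing function of $|\alpha_j|$.
The numbers $r_j$ and $s_j$ have the same sign, with $|r_j|=\sigma_j(|u_j|)/\sigma_j(v_j)$ and $|s_j|=|u_j|/v_j$.
The monotonicity of $\sigma_j$ and of $\sigma_j(u)/u$ puts $|r_j|$ between $1$ and $|s_j|$.
For $j\le2$ we have $u_j\ge a_j\ge\gamma$, so $s_j\ge\gamma^3/B$.
Thus Lemma~\ref{lem:ineq} applies with $\kappa=\gamma^4/B^2$.

\medskip\noindent\emph{Step 3: $T$ controls the error.}
Let $E_3=(a_3-\alpha_3)^2$ and $E_{12}=\sum_{j\le2}(a_j-\psi_j(m))^2\le2$.
Clipping does not increase any error, so $\err\le E_3+a_3^2E_{12}$.

If $r_3\le1/2$, then $|r_3|\le|r_3-1|$.
Hence $a_3^2\le E_3$ and $\err\le3E_3$, while \eqref{eq:T1} gives $\alpha_3^2T\ge\kappa E_3/2$.

If $r_3>1/2$, then $s_3\ge b_3r_3\ge\gamma/(2B)\ge\sqrt\kappa$.
By \eqref{eq:T2} and $\alpha_1,\alpha_2\le1/\gamma$,
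\[
\alpha_3^2T\ge\tfrac\kappa2\big(E_3+\gamma^2\alpha_3^2E_{12}\big).
\]
Moreover $a_3^2\le2E_3+2\alpha_3^2$, so $\err\le5E_3+2\alpha_3^2E_{12}$.

In both cases $\alpha_3^2T\ge\kappa\gamma^2\err/10$.
Since $\alpha_1\alpha_2=m_{12}\ge\gamma^2$, we obtain
\begin{equation}
\label{eq:control}
(\alpha_1\alpha_2\alpha_3)^2\,T(r,s)\ge\frac{\gamma^{10}}{10B^2}\,\err .
\end{equation}

\noindent\emph{Step 4: $T$ is the score of a mixture of questions.}
Let $f_{jk}(s)$ be the coefficient of $r_jr_k-1$ in \eqref{eq:T}.
Define $G_{jk}=(\alpha_1\alpha_2\alpha_3)^2f_{jk}(s)/m_{jk}$ on regular forecasts, and $G=0$ on irregular ones.
Since $r_jr_k-1=(a_ja_k-m_{jk})/m_{jk}$, the left side of \eqref{eq:control} equals $\ip{G}{\mu(a)-m}$.

Every monomial of $f_{jk}$ has the form $\prod_{h\in J}s_h$ with $|J|\le2$.
Apart from its coefficient, it contributes
\begin{equation}
\label{eq:monomial}
\alpha_l\prod_{h\notin J}\alpha_h\prod_{h\in J}b_hu_h
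\end{equation}
to $G_{jk}$.
Let $\theta^1<\dots<\theta^p$ be the values of $|\alpha_h|$ at regular grid points.
With the convention $b_h(\theta^{p+1})=0$,
\[
b_h=\sum_{i=1}^p\big(b_h(\theta^i)-b_h(\theta^{i+1})\big)\,\mathbf 1\big[|\alpha_h|\le\theta^i\big].
\]
These coefficients are nonnegative and sum to at most $1$.
Expanding $u_h$ in the features as well, we see that \eqref{eq:monomial} times $e_{jk}$ lies in $B^2\gamma^{-2}\conv\cQ$.
The absolute values of the coefficients of $f_{12}$, $f_{13}$ and $f_{23}$ sum to $12$.
Hence $G\in12B^2\gamma^{-2}\conv\cQ$.

It follows that $F=F^{\rm irr}+10B^2\gamma^{-10}G$ satisfies \eqref{eq:cert} with $R=9B/\gamma+120B^4\gamma^{-12}$.
Finally, $|\cQ|=O(P^2|\cG|^2)=O(P^2N^3)$.
This gives the running time, and Lemma~\ref{lem:dialog} gives the error bound.
\end{proof}

\section{Additional Proofs}

\subsection{Training Labels and Feature Recovery}
\label{app:cor}

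\begin{proof}[Proof of Corollary~\ref{cor:labels}]
In (a) we have $a_3=Y$, so each mistake forces $(\hat a_3-a_3)^2\ge1$.

In (b), $|Z|\le(3\gamma^{-1}+\gamma^{-3})/2\le\gamma^{-3}$.
Rounding at most doubles $|\hat a_3-a_3|$, so afterwards $\E\|\hat a-a\|_2^2\le\gamma^{-2}\epsilon_N$.
Put $\Delta_j=a_j/\hat a_j-1$.
Then $\E\|\Delta\|_2^2\le\gamma^{-4}\epsilon_N$ and $|\Delta_1|\le1/\gamma$.
By conditional independence,
\[
\E[Z\mid X,Y]=Y\Big(1-\tfrac12\big(\Delta_1\Delta_2+\Delta_1\Delta_3+\Delta_2\Delta_3+\Delta_1\Delta_2\Delta_3\big)\Big).
\]
Hence $|\E[Z\mid X,Y]-Y|\le\gamma^{-1}\|\Delta\|_2^2$.
The two risks differ by $\frac12\E[(Z-Y)(\ell(h(X),1)-\ell(h(X),-1))]$, which has magnitude at most $\gamma^{-5}\epsilon_N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:support}]
Clip $\hat a_j$ to $[-\tanh L,\tanh L]$, and let $\hat u$ be its inverse hyperbolic tangent.
On the event of Theorem~\ref{thm:main},
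\[
\E(\hat u-w_j^TX)^2\le\epsilon':=\gamma^{-2}\cosh^4(L)\,\epsilon_N .
\]
Take $N$ fresh objects.
For $\|v\|_1\le B$, the loss $(v^TX-\hat u)^2$ is a quadratic form in $(X,\hat u/B)\in[-1,1]^{P+1}$ whose coefficients have $\ell_1$ norm at most $4B^2$.
Apply Hoeffding's inequality to each second moment.
With probability $1-\delta$, all these losses have empirical means within
\[
\epsilon''=4B^2\sqrt{2\log(2(P+1)^2/\delta)/N}
\]
of their expectations.

Let $\hat w$ minimize $\|v\|_1$ subject to empirical loss at most $\epsilon'+\epsilon''$.
This is a convex program, and $w_j$ is feasible.
So $\|\hat w\|_1\le\|w_j\|_1$, and $v=\hat w-w_j$ satisfies $\|v_{\bar S}\|_1\le\|v_S\|_1$.
By \eqref{eq:re},
\[
\rho\|v\|_\infty^2\le v^T\Sigma v\le2(\epsilon'+2\epsilon'')+2\epsilon' .
\]
For the stated sample size this gives $\|v\|_\infty<w_{\min}/2$, so thresholding $\hat w$ at $w_{\min}/2$ returns the support.
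Replacing $\delta$ by $\delta/2$ completes the proof.
\end{proof}

We also check that \eqref{eq:re} follows from the conditions $\|\Sigma_{\bar SS}\Sigma_{SS}^{-1}\|_\infty\le1-\alpha_0$ and $\|\Sigma_{SS}^{-1}\|_\infty\le\beta_0$.
Implications of this kind are known \cite{geer}.
Given $v$ with $\|v_{\bar S}\|_1\le\|v_S\|_1$, put $y=v_S+\Sigma_{SS}^{-1}\Sigma_{S\bar S}v_{\bar S}$.
Then $\|y\|_1\ge\alpha_0\|v_S\|_1\ge\alpha_0\|v\|_\infty$.
The Schur complement of $\Sigma_{SS}$ is positive semidefinite, so $v^T\Sigma v\ge y^T\Sigma_{SS}y\ge\|y\|_1^2/(\beta_0|S|)$.
Thus \eqref{eq:re} holds with $\rho=\alpha_0^2/(\beta_0|S|)$.

\subsection{Other Generative Models}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Unmarked norms are Euclidean.
There is $c>0$ such that $\|\chi(u)-\chi(v)\|\ge c\|u-v\|$ on $\Theta$.
Otherwise, take a convergent sequence of pairs along which the ratio tends to $0$.
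By injectivity the two limits coincide, and a limit point of $(u-v)/\|u-v\|$ is then a null vector of the derivative.

Polynomials are dense in $C^1$ on a cube.
So there is a polynomial map $p$, of some degree $D\ge1$, such that $p-\chi$ is $(c/4)$-Lipschitz on a cube containing $\Theta$.
Let $\cM=[-1,1]^n$.
Let $\psi(m)$ minimize $\|\chi(v)-m\|$ over an $N^{-1/2}$-net in $\Theta$, and put
\[
h(m)=\chi(\psi(m))-p(\psi(m))-m .
\]
Then $\|h(m)\|_1\le C_1$ for a constant $C_1$ depending only on the model.
As questions, take $\pm h(m)/C_1$ and all $\pm x_{i_1}\cdots x_{i_D}e_k$.
There are at most $2nP^D+2$ of them.
Because $x_1=1$, they include the monomials of lower degree.
Therefore $F(x,m)=p(Wx)+h(m)$ lies in $O(B^D)\conv\cQ$.

Write $u=Wx$, $v=\psi(m)$ and $e=\|\chi(u)-m\|\le2\sqrt n$.
The choice of $v$ gives $\|\chi(v)-m\|\le e+\nu$ with $\nu=O(N^{-1/2})$.
Hence $c\|u-v\|\le2e+\nu$.
Also $F-(\chi(u)-m)=(p-\chi)(u)-(p-\chi)(v)$, which has norm at most $(2e+\nu)/4$.
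It follows that $\ip{F}{\chi(u)-m}\ge e^2/2-e\nu/4$, and so
\[
c^2\|u-v\|^2\le(2e+\nu)^2\le8\ip{F}{\chi(u)-m}+6e\nu+\nu^2 .
\]
Apply Lemma~\ref{lem:dialog} to $8F/c^2$, with $z(x)=\chi(Wx)$, $\mathcal L(v,x)=\|v-Wx\|^2$ and $\beta=O(N^{-1/2})$.
\end{proof}

\subsection{Lower Bounds}
When no inequality like Lemma~\ref{lem:ineq} exists in a given degree, duality produces an instance that is invisible in that degree.

\begin{lemma}
\label{lem:blind}
Let $U\subseteq\mathbb Q^d$, $\chi:U\to\R^n$ and $m\in\R^n$.
Suppose that $f=0$ is the only polynomial map of degree at most $D$ with $\ip{f(u)}{\chi(u)-m}\ge0$ on $U$.
Then, for any nonempty finite $U_0\subseteq U$, there are a random sign vector $X$ and a matrix $W$ such that:
\begin{itemize}
\item[(i)] $WX\in U$ almost surely, and each point of $U_0$ has positive probability;
\item[(ii)] $\E[\chi(WX)\mid X_I]=m$ for every set $I$ of at most $D$ coordinates.
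\end{itemize}
The coordinates form $d$ blocks of equal size, and those in a block have a common mean in $(-1,1)$.
\end{lemma}

\begin{proof}
Let $V(u)$ list the products of $\chi(u)-m$ with all monomials in $u$ of degree at most $D$.
By hypothesis, no nonzero linear functional is nonnegative on $V(U)$.
A convex cone other than the whole space lies in a closed half-space, so $V(U)$ generates the whole space as a cone.
In particular, $-\sum_{u\in U_0}V(u)$ is a finite nonnegative combination of vectors $V(u)$.
Normalizing gives a finitely supported random $u\in U$, whose support contains $U_0$, with $\E V(u)=0$.

Choose positive integers $q$ and $t$ such that every $qu_j$ is always an integer of magnitude less than $t$.
Given $u$, draw the $d$ blocks independently, with block $j$ uniform among the strings of $2t$ signs that contain exactly $t+qu_j$ plus signs.
Then $u_j$ is the sum of block $j$ divided by $2q$, which defines $W$.
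The conditional probability that $k$ specified coordinates of block $j$ are all positive is a polynomial of degree $k$ in $u_j$.
Hence every function $g$ of at most $D$ coordinates has $\E[g\mid u]$ equal to a polynomial of degree at most $D$.
So $\E[g\,(\chi(u)-m)]=0$, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $a_j=\tanh u_j$ with $u_j>0$ for $j=1,2$.
In the three-source setting, let $a_3=\tanh u_3$ with $u_3>0$, and let $Y$ be an independent fair coin.
In the two-source setting, let $Y=a_3=\sign u_3$ with $|u_3|\ge1$.
Let $U$ be the set of rational points of this domain, and put
\[
\chi(u)=\mu(a),\qquad m=\mu\big(\tfrac14,\tfrac12,\tfrac34\big)=\big(\tfrac18,\tfrac3{16},\tfrac38\big).
\]
Suppose that an affine $f$ satisfies $H:=\ip{f(u)}{\mu(a)-m}\ge0$ on $U$, and hence on the real domain by continuity.
We show that $f=0$.

Dividing by $u_3$ and letting $u_3\to\infty$ gives $\ip{\partial_3f}{\mu(a_1,a_2,1)-m}\ge0$ for all $a_1,a_2\in[0,1]$.
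The four corners of this square map to $(0,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1,1)$.
The point $m$ is interior to their convex hull, with weights $\frac9{16},\frac1{16},\frac14,\frac18$.
So $\partial_3f=0$.

Now $H$ is a function of $(u_1,u_2,a_3)$ that is affine in $a_3$.
In both settings it is nonnegative for all $a_3\in[0,1]$.
Let $v=(\artanh\frac14,\artanh\frac12)$.
At the interior point $(v,\frac34)$ we have $H=0$, so its gradient vanishes.
The derivative of $\mu$ is invertible there, which forces $f(v)=0$.
Then $H(\cdot,0)$ is also minimized at $v$.
Setting its gradient to zero gives $m_{13}\partial_if_{13}+m_{23}\partial_if_{23}=0$ for $i=1,2$.
Hence $f_{13}=-2f_{23}$ identically, and
\[
H=f_{12}\,\big(a_1a_2-\tfrac18\big)+f_{23}\,a_3\,(a_2-2a_1).
\]
Taking $a_3=0$ shows that $f_{12}$ vanishes on the curve $\tanh u_1\tanh u_2=\frac18$, across which its cofactor changes sign.
This curve has two perpendicular asymptotes, so it lies on no line, and $f_{12}=0$.
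Then $f_{23}$ vanishes on the curve $\tanh u_2=2\tanh u_1$.
This curve starts at the origin and has the asymptote $u_1=\artanh\frac12$, so $f_{23}=0$ as well.

Apply Lemma~\ref{lem:blind} with $D=1$.
Let $U_0$ contain two points that differ only in $u_1$ and, in the two-source setting, points with both signs of $u_3$.
The support is finite, so (A1)--(A3) and $|a_3|\ge\gamma$ hold for some $B$ and $\gamma$.
In both settings, $\Pr[\Lambda=\lambda\mid X]$ is a constant multiple of $1+\ip{\mu(a(X))}{\Phi(\lambda)}$.
By (ii), conditioning on one feature does not change the law of the votes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take the instance from (a), with three blocks of size $k$.
Form three groups of $p=\lfloor(P-1)/3\rfloor$ features, and make the remaining features constant.
Under a reference law $\mathcal D_0$, the features in group $j$ are independent signs with the mean of block $j$.
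The votes are independent of the features and have their marginal law from (a), which has full support.

Choose $k$ positions uniformly in each group, and call their union $A$.
Under $\mathcal D_A$, the instance from (a) occupies these positions, and the other features are drawn independently as in $\mathcal D_0$.
The likelihood ratio $L_A=d\mathcal D_A/d\mathcal D_0$ depends only on $(X_A,\Lambda)$.
The quantity $C_0=\E_0(L_A-1)^2$ depends on neither $A$ nor $P$.

Expand a query as $g=\sum_I\varphi_I(X)g_I(\Lambda)$, where $\varphi_I$ is the product of the standardized features in $I$.
These products are orthonormal under $\mathcal D_0$, so $\sum_I\E_0g_I^2\le1$.
By (a), the corresponding expansion of $L_A-1$ involves only sets $I\subseteq A$ with $|I|\ge2$.
The Cauchy--Schwarz inequality gives
\[
(\E_Ag-\E_0g)^2\le C_0\sum_{I\subseteq A,\ |I|\ge2}\E_0g_I^2 .
\]
A fixed set of size at least $2$ lies in $A$ with probability at most $(k/p)^2$.
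By Markov's inequality,
\begin{equation}
\label{eq:sq}
\Pr_A\big[|\E_Ag-\E_0g|>\tau\big]\le C_0k^2/(p\tau)^2 .
\end{equation}

Fix the random bits of the algorithm and answer every query with its mean under $\mathcal D_0$.
The queries and the output $\hat a$ then do not depend on $A$.
If there are at most $(p\tau)^2/(10C_0k^2)$ queries, all the answers are valid for at least nine tenths of the sets $A$.

We may assume that $\hat a\in[-1,1]^3$.
Consider
\[
g^*=\tfrac1{12}\big(\|\Phi-\mu(\hat a)\|_2^2-\|\Phi-m\|_2^2\big)\in[-1,1].
\]
Under $\mathcal D_0$ we have $\E[\Phi\mid X]=m$, so $\E_0g^*\ge0$.
Let $v_0=\E_A\|\mu(a)-m\|_2^2$, a positive constant, and set $\epsilon_0=\gamma^2v_0/8$.
Note that $\|\mu(\hat a)-\mu(a)\|_2^2\le4\|\hat a-a\|_2^2\le4\gamma^{-2}\err(\hat a,a)$.
If $\hat a$ succeeds on $\mathcal D_A$, then
\[
12\,\E_Ag^*=\E_A\|\mu(\hat a)-\mu(a)\|_2^2-v_0\le-v_0/2 .
\]
By \eqref{eq:sq}, this happens for an $O(P^{-2})$ fraction of the sets $A$.
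Averaged over $A$ and the random bits, the success probability is thus below $1/2$ for large $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $U$ consist of the rational pairs $(u,t)$ with $1\le u\le2$ and $|t|\ge1$.
The label is $\sign t$ and the accuracy is $\tanh u$, so the mean vote is $\chi(u,t)=\sign(t)\tanh u$.
Put $m=\tanh\frac32$.

Suppose that a nonzero polynomial $f$ satisfies $f\cdot(\chi-m)\ge0$ on $U$.
Let $h(u)$ be its leading coefficient as a polynomial in $t$.
Letting $t\to-\infty$ shows that $h$ does not change sign on $[1,2]$.
Letting $t\to+\infty$ shows that $h\le0$ on $[1,\frac32]$ and $h\ge0$ on $[\frac32,2]$.
So $h$ vanishes on an interval, a contradiction.
Lemma~\ref{lem:blind} therefore applies for every $D$, with $U_0$ containing both signs of $t$.
The vote is binary, so (ii) is the claimed independence.
\end{proof}

\subsection{Optimality of the Rate}
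\label{app:rate}
This is the usual Fano argument for $\ell_1$-bounded regression \cite{raskutti}.
Use the clipped linear link and take $a_1=a_2=1$, so that the labels are visible.
Let the nonconstant features be independent fair signs, and let $a_3=\frac1{2k}\sum_{i\in I}X_i$ for a set $I$ of $k$ of them.
By the Gilbert--Varshamov bound, for $k\le P/8$ there are $\exp(\Omega(k\log(P/k)))$ such sets with pairwise symmetric differences of size at least $k/2$.
The corresponding functions $a_3$ are at squared distance at least $1/(8k)$ from each other.
Each law has Kullback--Leibler divergence at most $\E a_3^2=1/(4k)$ per object from the law with $a_3=0$.

For large $P$ and $\log P\le N\le P$, take $k=\lceil C'\sqrt{N/\log P}\rceil$ with $C'$ a large constant.
By Fano's inequality, every estimator has, on one of these instances, error at least $1/(32k)=\Omega(\sqrt{\log P/N})$ with probability at least $1/2$.

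\end{document}
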